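# A short proof of strong convergence for a self-adaptive inertial algorithm for monotone Lipschitz split variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Canh Hai recently introduced a self-adaptive inertial algorithm for split variational inequalities with monotone, Lipschitz continuous operators in real Hilbert spaces. Hai proved that, if a solution exists and the control parameters satisfy explicit conditions, the iterates converge strongly to the solution of minimum norm. We give a short, self-contained proof of this theorem under the same hypotheses. The three correction steps of the algorithm reduce to one average of relaxed half-space projections, and the inertial term becomes an anchor tending to zero. A single inequality then compares the iteration with a penalized form of the minimum-norm problem. The proof needs no preliminary bound on the iterates and no subsequence lemma of Maingé or Saejung–Yotkaew type.

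*Key words and phrases:* split variational inequality; Halpern iteration; projection and contraction method; minimum-norm solution.

*2020 Mathematics Subject Classification:* 47H05; 47J25; 49J40; 65K15.

## 1. Introduction

Given a nonempty closed convex set $C$ in a real Hilbert space $H$ and an operator $B:H\to H$, write

$$\mathbf S(C,B):=\{q\in C \mid \langle Bq,\,p-q\rangle\ge 0\ \ \forall p\in C\} \tag{1.1}$$

for the solution set of the associated variational inequality. The split variational inequality problem (SVIP) of Censor, Gibali and Reich [5] couples two such inequalities, posed in Hilbert spaces $H_0$ and $H_1$, through a bounded linear map $F:H_0\to H_1$. It asks for a point of

$$\Gamma:=\{u\in \mathbf S(C_0,B_0)\mid Fu\in \mathbf S(C_1,B_1)\}. \tag{1.2}$$

For monotone, Lipschitz continuous $B_0$ and $B_1$, Hai [6] proposed a method that uses neither their Lipschitz constants nor $\|F\|$. It is recalled below as Algorithm 3.1. It joins inertia with Halpern's anchoring [7], a projection and contraction correction of the kind studied by He [8] and by Solodov and Tseng [14], and a step size of the kind used by López et al. [10]. The main result [6, Theorem 3.2] states that, if $\Gamma\neq\emptyset$ and the parameters satisfy Assumption 3.1 below, then the iterates $x^k$ converge in norm to $u^*=P_\Gamma(0)$.

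Proofs of such results usually pass through a recursion

$$s_{k+1}\le(1-\alpha_k)s_k+\alpha_kd_k,\qquad s_k:=\|x^k-u^*\|^2. \tag{1.3}$$

The proof in [6], the only earlier proof of this theorem known to us, first bounds the iterates. It then restricts attention to subsequences along which $s_k$ is asymptotically nondecreasing, and shows that a chain of differences between auxiliary points vanishes along them. It concludes with the lemma of Saejung and Yotkaew [13], a relative of Maingé's lemma [11].

General theorems on anchored iterations of strongly quasi-nonexpansive sequences offer another route; see Aoyama and Kohsaka [1] and Khatibzadeh and Mohebbi [9]. To use them here, one must still verify descent and demiclosedness and account for the inertial term. The short proof of [9, Theorem 2.3] is close to ours: it also uses the convexity formula (2.1) and weak lower semicontinuity of the distance to the anchor. It too, however, begins with boundedness and rests on the Saejung–Yotkaew lemma. In $\mathbb R^n$, Barros et al. [2] recently derived convergence of Halpern's iteration from a descent inequality like our (3.8), again with boundedness and a separate subsequence lemma.

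Our proof rests on the choice of $d_k$. We establish (1.3) with

$$d_k=\|u^*-e^k\|^2-\Big(\|w^k-e^k\|^2+\frac{\kappa}{\alpha_k}R_k\Big), \tag{1.4}$$

where $w^k$ is the extrapolated point, $R_k$ is its squared residual, $\kappa>0$ and $e^k\to0$. The expression in parentheses is a penalized version of the problem $\min_{u\in\Gamma}\|u\|^2$, with a penalty weight tending to infinity. It cannot stay below the optimal value by a fixed amount infinitely often. Hence $\limsup_k d_k\le0$ along the whole sequence, and $s_k\to0$ follows by iterating (1.3).

Two further ingredients are borrowed. First, keeping a residual divided by $\alpha_k$ inside $d_k$ is a known device for split fixed point problems. We recall it from Wang and Xu [15] and Yao, Liou and Postolache [17], where it follows a proof of boundedness; this attribution is from memory, and the device may be older. Second, the interpretation of an extrapolated adjoint step as a projection onto the preimage of a half-space appears in Cegielski et al. [4, Lemma 2.13]. The convergence theorem of [4] for split problems assumes a closed range and bounded regularity, which are not available here.

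Our contribution is to combine these ideas so that most stages of the earlier proof become unnecessary:

1. Steps 3–5 of the algorithm are merged before anything is estimated. One expansion of a square then gives descent in terms of the projection residual itself.
2. The inertial term is absorbed exactly into the anchor $e^k$, so there are no inertial cross terms to estimate.
3. The two nonnegative terms in the parentheses of (1.4) supply boundedness and vanishing residuals at the only indices where these are needed. This removes both the boundedness lemma and the subsequence lemma.

Section 2 lists the Hilbert space facts that we use. Section 3 states the algorithm and proves the theorem, and Section 4 compares the argument with that of [6].

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence in a real Hilbert space $H$. We use the following textbook facts (see [3]). Bounded sequences have weakly convergent subsequences, and weakly convergent sequences are bounded. Closed convex sets are weakly closed, bounded linear maps preserve weak convergence, and the norm is weakly lower semicontinuous. For $x,y\in H$ and $\alpha\in\mathbb R$,

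$$\|(1-\alpha)x+\alpha y\|^2=(1-\alpha)\|x\|^2+\alpha\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{2.1}$$

If $C\subseteq H$ is nonempty, closed and convex, each $x\in H$ has a unique nearest point $P_Cx$ in $C$, and

$$\langle x-P_Cx,\ P_Cx-p\rangle\ge0\qquad\forall p\in C. \tag{2.2}$$

**Definition 2.1.** We call $B:H\to H$ *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in H$. For $L>0$, we call it *$L$-Lipschitz continuous* if $\|Bx-By\|\le L\|x-y\|$ for all $x,y\in H$.

**Lemma 2.1** (Minty; see [12]). *If $C\subseteq H$ is nonempty, closed and convex and $B:H\to H$ is monotone and continuous, then*

$$\mathbf S(C,B)=\{q\in C\mid \langle Bp,\,p-q\rangle\ge0\ \ \forall p\in C\}.$$

*In particular, $\mathbf S(C,B)$ is closed and convex.*

*Proof.* Monotonicity gives the inclusion $\subseteq$. Conversely, let $q$ belong to the right-hand set and let $p\in C$. Testing with $q+t(p-q)$, $0<t\le1$, gives $\langle B(q+t(p-q)),p-q\rangle\ge0$, and we let $t\to0$. Finally, each condition $\langle Bp,p-q\rangle\ge0$ defines a closed convex set of points $q$. ■

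## 3. Main Results

For $j=0,1$, let $C_j$ be a nonempty closed convex subset of a real Hilbert space $H_j$, and let $B_j:H_j\to H_j$ be monotone and $L_j$-Lipschitz continuous. Let $F:H_0\to H_1$ be bounded and linear. Put $F_0:=I$ and $F_1:=F$, with adjoints $F_j^*$, and suppose that $\Gamma\ne\emptyset$.

By Lemma 2.1, the set $\Gamma=\bigcap_{j}F_j^{-1}(\mathbf S(C_j,B_j))$ is closed and convex. It therefore has a unique element of minimum norm, $u^*:=P_\Gamma(0)$.

### 3.1. The Algorithm

The conditions and the iteration below are those of [6]. In (C4) and (C7) we omit auxiliary bounds that place no further restriction on the constants. The index $j$ always ranges over $\{0,1\}$.

**Assumption 3.1.**

- (C1) $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
- (C2) $\eta_k>0$ and $\eta_k/\alpha_k\to0$.
- (C3) $\phi_k\in[a,b]\subset(0,1)$.
- (C4) $a_j\in(0,1)$, $b_j\in(0,2)$ and $c_j\in(0,1)$.
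- (C5) $a_{j,k},b_{j,k},c_{j,k}$ are nonnegative and tend to $0$ as $k\to\infty$.
- (C6) $\rho_{j,k}\ge0$ and $\sum_k\rho_{j,k}<\infty$.
- (C7) $\xi_0,\xi_1>0$ and $\xi_0+\xi_1=1$.

Write $\widetilde a_{j,k}:=a_j+a_{j,k}$, $\widetilde b_{j,k}:=b_j+b_{j,k}$ and $\widetilde c_{j,k}:=c_j+c_{j,k}$.

**Algorithm 3.1** (see [6]). Take $x^0,x^1\in H_0$, an initial step size $\lambda_{0,1}=\lambda_{1,1}=\lambda_1>0$, and a bounded sequence $\tau_k\ge0$. For $k=1,2,\dots$, carry out the following steps.

**Step 1.** Put $w^k=(1-\alpha_k)x^k+\theta_k(x^k-x^{k-1})$, where

$$\theta_k=\begin{cases}\min\{\eta_k/\|x^k-x^{k-1}\|,\ \tau_k\},&x^k\ne x^{k-1},\\ \tau_k,&x^k=x^{k-1}.\end{cases} \tag{3.1}$$

**Step 2.** Put $y_j^k=P_{C_j}(F_jw^k-\lambda_{j,k}B_jF_jw^k)$ and

$$\lambda_{j,k+1}=\min\left\{\frac{\widetilde a_{j,k}\|F_jw^k-y_j^k\|}{\|B_jF_jw^k-B_jy_j^k\|},\ \lambda_{j,k}+\rho_{j,k}\right\}, \tag{3.2}$$

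where the quotient is read as $+\infty$ if its denominator vanishes.

**Step 3.** Put $u_j^k=F_jw^k-\beta_{j,k}v_j^k$, where

$$v_j^k=F_jw^k-y_j^k-\lambda_{j,k}(B_jF_jw^k-B_jy_j^k), \tag{3.3}$$

$$\beta_{j,k}=\widetilde b_{j,k}\,\frac{\langle F_jw^k-y_j^k,\,v_j^k\rangle}{\|v_j^k\|^2}, \tag{3.4}$$

and $\beta_{j,k}=0$ if $v_j^k=0$.

**Step 4.** Put $z^k=\sum_{j}\xi_j\big(w^k-\gamma_{j,k}F_j^*(F_jw^k-u_j^k)\big)$, where

$$\gamma_{j,k}=\widetilde c_{j,k}\,\frac{\|F_jw^k-u_j^k\|^2}{\|F_j^*(F_jw^k-u_j^k)\|^2}, \tag{3.5}$$

and $\gamma_{j,k}=0$ if the denominator vanishes.

**Step 5.** Put $x^{k+1}=(1-\phi_k)w^k+\phi_kz^k$.

### 3.2. Convergence Analysis

From now on, the sequences come from Algorithm 3.1 and Assumption 3.1 holds. Define the residuals

$$r_j^k:=F_jw^k-y_j^k,\qquad R_k:=\sum_{j}\xi_j\|r_j^k\|^2.$$

By (3.3), $v_j^k-\lambda_{j,k}B_jy_j^k=(F_jw^k-\lambda_{j,k}B_jF_jw^k)-y_j^k$. The step sizes are positive, so (2.2) and monotonicity give, for every $p\in C_j$,

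$$\langle v_j^k,\,y_j^k-p\rangle\ \ge\ \lambda_{j,k}\langle B_jy_j^k,\,y_j^k-p\rangle\ \ge\ \lambda_{j,k}\langle B_jp,\,y_j^k-p\rangle. \tag{3.6}$$

This inequality yields both the descent estimate and the identification of weak limits.

**Lemma 3.1.** *Each sequence $\{\lambda_{j,k}\}_k$ has a limit $\lambda_j^*>0$. Moreover, there is $\mu\in(0,1)$ such that, for both $j$ and all large $k$,*

$$\langle r_j^k,v_j^k\rangle\ge(1-\mu)\|r_j^k\|^2,\qquad \|v_j^k\|\le2\|r_j^k\|. \tag{3.7}$$

*Proof.* The quotient in (3.2) is at least $a_j/L_j$, so $\lambda_{j,k}\ge\min\{\lambda_1,a_j/L_j\}$ by induction. The sequence $\lambda_{j,k}+\sum_{i\ge k}\rho_{j,i}$ is nonincreasing and the tail sums tend to $0$. Hence $\lambda_{j,k}$ has a positive limit. By (3.2) and (3.3),

$$\|v_j^k-r_j^k\|=\lambda_{j,k}\|B_jF_jw^k-B_jy_j^k\|\le\frac{\lambda_{j,k}\,\widetilde a_{j,k}}{\lambda_{j,k+1}}\,\|r_j^k\|,$$

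and the fraction tends to $a_j$. Choose $\mu$ with $\max\{a_0,a_1\}<\mu<1$. Then $\|v_j^k-r_j^k\|\le\mu\|r_j^k\|$ for large $k$, which implies (3.7). ■

**Lemma 3.2.** *There is $\kappa>0$ such that, for all large $k$,*

$$\|x^{k+1}-u^*\|^2\le\|w^k-u^*\|^2-\kappa R_k. \tag{3.8}$$

*Proof.* Since $F_jw^k-u_j^k=\beta_{j,k}v_j^k$, Steps 3–5 amount to

$$x^{k+1}=\sum_j\xi_j\big(w^k-t_{j,k}F_j^*v_j^k\big),\qquad t_{j,k}:=\phi_k\beta_{j,k}\gamma_{j,k}. \tag{3.9}$$

Put $\omega_{j,k}:=\phi_k\widetilde b_{j,k}\widetilde c_{j,k}$. We have $\widetilde b_{j,k}\widetilde c_{j,k}\to b_jc_j\in(0,2)$ and $0<a\le\phi_k\le1$. Thus there is $\delta>0$ such that, for both $j$ and all large $k$,

$$\delta\le\omega_{j,k}\le2-\delta. \tag{3.10}$$

Set $M:=\max\{1,\|F\|\}$ and $\kappa:=\big(\delta(1-\mu)/(2M)\big)^2$.

Fix $j$, and fix $k$ large enough for (3.7) and (3.10). Drop the indices from the iterates and parameters, and write $g:=F_j^*v$. By (3.9) and convexity of $\|\cdot\|^2$, it suffices to show that

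$$\|w-tg-u^*\|^2\le\|w-u^*\|^2-\kappa\|r\|^2. \tag{3.11}$$

If $r=0$, then $v=0$ by (3.7), and (3.11) is an equality.

Let $r\ne0$. Since $F_ju^*\in\mathbf S(C_j,B_j)$ and $y\in C_j$, taking $p=F_ju^*$ in (3.6) gives $\langle v,y-F_ju^*\rangle\ge0$. Together with (3.7), this yields

$$\langle g,\,w-u^*\rangle=\langle v,r\rangle+\langle v,\,y-F_ju^*\rangle\ge\langle r,v\rangle>0.$$

In particular $g\ne0$, $v\neq0$ and $\beta>0$. So (3.5) reads $\gamma=\widetilde c\,\|v\|^2/\|g\|^2$, and (3.4) gives $t=\omega\langle r,v\rangle/\|g\|^2>0$. Consequently,

$$\begin{aligned}\|w-tg-u^*\|^2&\le\|w-u^*\|^2-2t\langle r,v\rangle+t^2\|g\|^2\\&=\|w-u^*\|^2-\omega(2-\omega)\frac{\langle r,v\rangle^2}{\|g\|^2}.\end{aligned}$$

Here $\omega(2-\omega)\ge\delta^2$ by (3.10), while $\langle r,v\rangle\ge(1-\mu)\|r\|^2$ and $\|g\|\le2M\|r\|$ by (3.7). This proves (3.11). ■

**Lemma 3.3.** *If $w^k\rightharpoonup\widehat u$ and $R_k\to0$ along a common subsequence, then $\widehat u\in\Gamma$.*

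*Proof.* Along that subsequence $r_j^k\to0$. Hence $v_j^k\to0$ by (3.7), and $y_j^k=F_jw^k-r_j^k\rightharpoonup F_j\widehat u$. Since $y_j^k\in C_j$, we get $F_j\widehat u\in C_j$. Passing to the limit in the outer terms of (3.6) gives

$$0\ge\lambda_j^*\langle B_jp,\,F_j\widehat u-p\rangle\qquad\forall p\in C_j.$$

As $\lambda_j^*>0$, Lemma 2.1 shows that $F_j\widehat u\in\mathbf S(C_j,B_j)$ for both $j$. ■

**Theorem 3.1** ([6, Theorem 3.2]). *Under the hypotheses stated at the start of this section and Assumption 3.1, the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to the minimum-norm element $u^*$ of $\Gamma$.*

*Proof.* Put $s_k:=\|x^k-u^*\|^2$ and $e^k:=\theta_k(x^k-x^{k-1})/\alpha_k$. By (3.1) and (C2), $\|e^k\|\le\eta_k/\alpha_k\to0$, and Step 1 becomes

$$w^k=(1-\alpha_k)x^k+\alpha_ke^k.$$

Identity (2.1) gives

$$\|w^k-u^*\|^2=(1-\alpha_k)s_k+\alpha_k\big(\|u^*-e^k\|^2-(1-\alpha_k)\|x^k-e^k\|^2\big).$$

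Since $w^k-e^k=(1-\alpha_k)(x^k-e^k)$, we have $(1-\alpha_k)\|x^k-e^k\|^2\ge\|w^k-e^k\|^2$. Lemma 3.2 therefore yields, for all large $k$,

$$s_{k+1}\le(1-\alpha_k)s_k+\alpha_kd_k,\qquad d_k:=\|u^*-e^k\|^2-\|w^k-e^k\|^2-\frac{\kappa}{\alpha_k}R_k. \tag{3.12}$$

Fix $\varepsilon>0$. We claim that $d_k\le\varepsilon$ for all large $k$. Otherwise, along some subsequence,

$$\|w^k-e^k\|^2+\frac{\kappa}{\alpha_k}R_k<\|u^*-e^k\|^2-\varepsilon. \tag{3.13}$$

The right-hand side is bounded and both terms on the left are nonnegative. Along this subsequence, then, $w^k$ is bounded and $R_k=O(\alpha_k)\to0$. Pass to a further subsequence with $w^k\rightharpoonup\widehat u$. By Lemma 3.3, $\widehat u\in\Gamma$. But $w^k-e^k\rightharpoonup\widehat u$ as well, so (3.13) and weak lower semicontinuity give $\|\widehat u\|^2\le\|u^*\|^2-\varepsilon$. This contradicts the minimality of $\|u^*\|$ and proves the claim.

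By (3.12), there is thus an $N$ such that $s_{k+1}-\varepsilon\le(1-\alpha_k)(s_k-\varepsilon)$ for all $k\ge N$. Iterating,

$$s_{k+1}-\varepsilon\le(s_N-\varepsilon)\prod_{i=N}^k(1-\alpha_i).$$

The product tends to $0$ because $\sum_i\alpha_i=\infty$. Hence $\limsup_ks_k\le\varepsilon$. Since $\varepsilon>0$ was arbitrary, $x^k\to u^*$. ■

**Remark 3.1.** The last paragraph of the proof is the usual argument for Xu's lemma [16], written out for completeness. In Lemma 3.2, when $r\neq0$, the point $w-tg$ is the projection of $w$, relaxed by the factor $\omega$, onto the half-space $\{x\in H_0\mid\langle v,F_jx-y\rangle\le0\}$. This is the geometric picture of [4, Lemma 2.13].

**Remark 3.2.** The parameters $\phi_k$, $\widetilde b_{j,k}$ and $\widetilde c_{j,k}$ enter the proof only through their positivity and (3.10). With the other hypotheses unchanged, Theorem 3.1 therefore holds for any positive sequences satisfying

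$$0<\liminf_{k\to\infty}\phi_k\widetilde b_{j,k}\widetilde c_{j,k}\le\limsup_{k\to\infty}\phi_k\widetilde b_{j,k}\widetilde c_{j,k}<2,\qquad j=0,1.$$

For example, under (C4) and (C5) one may take $\phi_k\equiv1$, so that $x^{k+1}=z^k$.

## 4. Conclusion

We have proved [6, Theorem 3.2] under its original hypotheses, taking for granted only the textbook facts listed at the start of Section 2. The step-size argument and the use of Minty's lemma are essentially those of [6]. The other stages compare as follows.

| Stage of the proof in [6] | Counterpart here |
|---|---|
| Separate estimates for Steps 3, 4 and 5 ([6, Lemmas 3.1 and 3.4]) | One expansion of a square, giving (3.11) |
| Boundedness of the iterates and auxiliary sequences ([6, Lemma 3.2]) | Not needed beforehand; (3.13) bounds the one subsequence used |
| Passage from $w^k-z^k$ to $F_jw^k-u_j^k$ and then to $F_jw^k-y_j^k$ ([6, Lemma 3.3]) | Not needed; (3.8) already contains the last residual |
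| Estimates of inertial cross terms ([6, Lemma 3.4]) | Identity (2.1) with the anchor $e^k$ |
| The Saejung–Yotkaew lemma and the limits along its subsequences ([6, Lemma 2.3 and (3.37)–(3.44)]) | The contradiction drawn from (3.13) |

## References

[1] **Aoyama, K. and Kohsaka, F.** *Viscosity approximation process for a sequence of quasinonexpansive mappings.* Fixed Point Theory and Applications, 2014:17, 2014.

[2] **Barros, P., Guigues, V., Behling, R. and Santos, L.-R.** *New operator designs for Halpern iterations with explicit rates under Hölder error bounds.* arXiv:2601.14451, 2026.

[3] **Bauschke, H. H. and Combettes, P. L.** Convex Analysis and Monotone Operator Theory in Hilbert Spaces. 2nd edition, Springer, Cham, 2017.

[4] **Cegielski, A., Gibali, A., Reich, S. and Zalas, R.** *Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem.* arXiv:1908.07398, 2019.

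[5] **Censor, Y., Gibali, A. and Reich, S.** *Algorithms for the split variational inequality problem.* Numerical Algorithms, 59(2):301–323, 2012.

[6] **Hai, Le Canh.** *A self-adaptive inertial algorithm for split variational inequalities with applications to traffic networks.* Accepted for publication July 8, 2026.

[7] **Halpern, B.** *Fixed points of nonexpanding maps.* Bulletin of the American Mathematical Society, 73:957–961, 1967.

[8] **He, B.** *A class of projection and contraction methods for monotone variational inequalities.* Applied Mathematics and Optimization, 35:69–76, 1997.

[9] **Khatibzadeh, H. and Mohebbi, V.** *On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications.* arXiv:1611.02979, 2016.

[10] **López, G., Martín-Márquez, V., Wang, F. and Xu, H.-K.** *Solving the split feasibility problem without prior knowledge of matrix norms.* Inverse Problems, 28(8):085004, 2012.

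[11] **Maingé, P.-E.** *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization.* Set-Valued Analysis, 16:899–912, 2008.

[12] **Minty, G. J.** *Monotone (nonlinear) operators in Hilbert space.* Duke Mathematical Journal, 29:341–346, 1962.

[13] **Saejung, S. and Yotkaew, P.** *Approximation of zeros of inverse strongly monotone operators in Banach spaces.* Nonlinear Analysis, 75(2):742–750, 2012.

[14] **Solodov, M. V. and Tseng, P.** *Modified projection-type methods for monotone variational inequalities.* SIAM Journal on Control and Optimization, 34(5):1814–1830, 1996.

[15] **Wang, F. and Xu, H.-K.** *Weak and strong convergence of two algorithms for the split fixed point problem.* Numerical Mathematics: Theory, Methods and Applications, 11(4):770–781, 2018.

[16] **Xu, H.-K.** *Iterative algorithms for nonlinear operators.* Journal of the London Mathematical Society, 66(1):240–256, 2002.

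[17] **Yao, Y., Liou, Y.-C. and Postolache, M.** *Self-adaptive algorithms for the split problem of the demicontractive operators.* Optimization, 67(9):1309–1319, 2018.
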